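# Monochromatic Bi-Clustering from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask at what temperature the annealing solver for monochromatic bi-clustering of Wulff, Urner and Ben-David should be started. We show that this heuristic, started cold from a uniformly random state, yields an approximation scheme on worst-case inputs. Given spare column groups, one zero-temperature sweep comes within an additive $\epsilon$ of the optimal cost with probability independent of the matrix size. If no entry is missing, it comes within a *factor* $1+\epsilon$ with inverse polynomial probability. In contrast, a hot start followed by gradual cooling stays at the trivial cost for exponentially long on every matrix whose two values are unbalanced. We also locate the transition. On $n\times n$ matrices, gradual cooling from temperature $T$, with restarts, needs $\exp(\Theta(\min\{T^4/n^3,n\})\pm O(1))$ sweeps in the worst case to find a near-optimal row or column partition. The critical starting temperature is therefore $n^{3/4}$.

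## 1. Introduction

Bi-clustering groups the rows and the columns of a matrix so that the resulting blocks are nearly constant. Wulff et al. (2013) measure the quality of a grouping by its *monochromatic cost*, the fraction of entries that disagree with the majority of their block. They give two algorithms. One is an approximation scheme that enumerates the labelings of a sample. The other, which they use on data, is an annealing solver that repeatedly redraws the row labels, the column labels and the block values. They prove no guarantee for it, and they select its temperatures by trial.

How hot should this solver start? The usual view is that a hot start is harmless, and that a cold start from a random state is only a greedy descent with no worst-case guarantee. We show that for the monochromatic cost both expectations are wrong.

Our first contribution is negative. A hot start drives the solver onto a plateau of the cost, and gradual cooling keeps it there. The variant of the solver without block variables is caught on the same plateau under every schedule.

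Our second contribution is that a cold start with random restarts is a polynomial time approximation scheme (PTAS). This holds for the agreement, which Wulff et al. approximate. On complete matrices it also holds for the cost itself. No seeding procedure is used, and no generative model is assumed.

Finally, we prove upper and lower bounds on the effort needed from every starting temperature. They match up to constants in the exponent.

The body of the paper gives the statements and the main ideas. Complete proofs are in the appendix.

## 2. Related Work

Worst-case guarantees for bi-clustering have so far come from algorithms designed for the purpose. Puolamäki et al. (2008) and Anagnostopoulos et al. (2012) obtain constant factors by clustering rows and columns separately. Fomin et al. (2020) give a linear time $(1+\epsilon)$-approximation for a family of problems that includes the monochromatic cost of complete binary matrices; see also Ban et al. (2019). We do not improve their running time. We show that their approximation ratio is reached by an alternating heuristic from uniformly random partitions. We know of no earlier worst-case guarantee for a bi-clustering heuristic of this kind.

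Analyses of alternating methods usually assume a planted model and an informative start, as in Lu & Zhou (2016). The closest work to ours is by Sarkar et al. (2021), on mean-field updates in a block model with two equal classes. There, a random start succeeds with constant probability if the model parameters are held at reasonable values, and collapses if they are re-estimated. We find a similar contrast for arbitrary matrices and any fixed number of groups, and determine where one behavior gives way to the other.

Mathieu & Schudy (2008) showed that another simple heuristic, random-order greedy, yields an additive scheme for dense Max-Cut. The critical temperatures of Rose et al. (1990) describe when clusters split during annealing. Our threshold instead concerns the survival of the initial fluctuations.

Our proofs borrow three ideas. Responding to a noisy view of the optimal partition goes back to Goldreich et al. (1998). Charging a row's loss to its own errors is the principle behind the sampling lemmas of Fomin et al. and Ban et al. The chance correlation of a random vector with an optimum was exploited by Khot & Naor (2008).

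## 3. The Annealing Solver

### 3.1. Formal Definition

We write the two data values as $\pm1$ and a missing entry as $0$, so $M\in\{1,-1,0\}^{m\times n}$. Given a row assignment $x$, a column assignment $y$ and a $\pm1$ *pattern* $A$, let

$$Mon_A(x,y)=\frac{|\{(i,j):M_{ij}=-A[x_i,y_j]\}|}{mn},\qquad Mon(x,y)=\min_A Mon_A(x,y).$$

Let $OPT$ be the least cost with $K$ row groups and $L$ column groups, attained by $(x^*,y^*,A^*)$. The *trivial cost* is the cost of a single block.

The solver uses $K'$ row labels and $L'$ column labels. The *score* of label $k$ for row $i$ is

$$u_i(k)=\sum_{j:\,A[k,y_j]=1}M_{ij}.$$

Under label $k$, the number of errors in row $i$ is its number of $+1$ entries minus $u_i(k)$. Column scores are defined symmetrically.

**Definition 3.1.** *A sweep at temperature $T$ consists of three steps.*

1. *Every row independently takes label $k$ with probability proportional to $\exp(u_i(k)/T)$.*
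2. *The columns do the same, using the new row labels.*
3. *Every $A[k,l]$ is independently set to $+1$ with odds $\exp(\sigma_{kl}/T)$, where $\sigma_{kl}$ is the sum of block $(k,l)$.*

*At $T=0$, each choice is uniform among the best options.*

These are the updates of Wulff et al. (2013, Section 6), in the order listed there. That paper does not specify the initial state. We take $(x,y,A)$ to be uniformly random. A schedule $T_1,T_2,\dots$ is *gradual* if $T_t/2\le T_{t+1}\le T_t$ for all $t$. This includes constant schedules and the usual geometric and logarithmic ones.

### 3.2. Completing One Side

For $x\in[K]^m$ let $Mon(x)=\min_{y\in[L]^n}Mon(x,y)$, and define $Mon(y)$ symmetrically. For fixed $K$ and $L$, the best completion of one side is found in time $O(mn)$ by trying every pattern (Wulff et al., 2013, Claim 5.1). We call an assignment *$\epsilon$-good* if its completion costs at most $OPT+\epsilon$.

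Throughout, $0<\epsilon\le1$. The positive constants $c$ and $C$, and those hidden in asymptotic notation, may depend on the numbers of groups, on $\epsilon$, and on the parameter $b$ below. They do not depend on the matrix, its size or the schedule. Statements about $n\times n$ matrices assume that $n$ is large.

## 4. Failure of a Hot Start

Wulff et al. also consider a variant, *DA-no-auxiliary*, that keeps no pattern. It redraws one label at a time, with probabilities proportional to $\exp(-mn\,Mon(x,y)/T)$. We allow any order of visits that does not depend on the state.

**Theorem 4.1.** *Let $M$ be any $n\times n$ matrix with $|\sum_{i,j}M_{ij}|\ge bn^2$, where $b>0$. Each of the following holds with probability at least $1-te^{-cn}$.*

*(a) Under any gradual schedule with $T_1\ge Cn$, the solver has the trivial cost after each of its first $t$ sweeps.*

*(b) Under any schedule, DA-no-auxiliary has the trivial cost after each of its first $t$ updates.*

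**Proof Sketch:** In a nearly uniform partition, all blocks share the majority of the matrix. The pattern detects this at temperatures of order $n^2$, whereas the labels respond to the data only at temperatures of order $n$. By then the pattern is constant, so all labels tie. □

**Discussion** A $5\times5$ pattern has an odd number of entries. The theorem therefore applies, as the size grows, to the $5\times5$ synthetic model of Wulff et al., even without noise.

## 5. Guarantees for a Cold Start

### 5.1. Overview

A random column assignment is correlated with $y^*$ at scale $1/\sqrt n$. With constant probability the correlation is a large multiple of this scale. Every row then sees a scaled copy of its scores under $y^*$, and the copy dominates that row's noise. A single fortunate event serves most rows at once.

This signal has size $\sqrt n$, and an unbalanced pattern drowns it in a bias of size $n$. Spare column labels remove the bias. With constant probability the initial pattern is $[A^*,-A^*]$, all of whose rows are balanced.

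A multiplicative guarantee must also respect column groups of very different sizes. A group of size $N$ can afford a correlation of order only $1/\sqrt N$, which distorts the weights of the groups. We choose the correlations so that any two groups either have the same weight, or one has negligible influence beside the other.

### 5.2. Analysis

**Theorem 5.1.** *Let $K'=K$, $L'=2L$, $n\ge(6L\ln(2K)/\epsilon)^2$ and $T\le\min\{\sqrt n,\ \epsilon m/(2\ln 2L)\}$. For every $M$, with probability at least*

$$2^{-2KL-2}\exp\left(-36L\ln^2(2K)/\epsilon^2\right),$$

*both $Mon(x,y)$ and $Mon(x)$ are at most $OPT+2\epsilon$ after one sweep.*

The optimal agreement $1-OPT$ is at least $1/2$. A constant number of restarts therefore gives a linear time scheme for the agreement, with any set of missing entries.

**Theorem 5.2.** *Let $K'=K$, $L'\ge2L$ and $T=0$. Let $M$ be any $m\times n$ matrix without missing entries, and put*

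$$\mu=\min\left\{\frac{4L}{L'},\ 2\sqrt{\frac{K}{n\cdot OPT}}\right\}.$$

*With probability at least $c\cdot\max\{OPT,1/n\}^{L^2/2}$, both $Mon(x,y)$ and $Mon(x)$ are at most $(1+\epsilon+\mu)\,OPT$ after one sweep.*

Taking $L'=\lceil4L/\epsilon\rceil$ and completing the row assignment of each run gives:

**Corollary 5.3.** *On complete matrices, $O(\min\{n,1/OPT\}^{L^2/2})$ independent zero-temperature sweeps yield, with probability $0.99$, a $K\times L$ bi-clustering of cost at most $(1+2\epsilon)\,OPT$.*

**Discussion** With only $2L$ column labels the ratio is at most $3+\epsilon$. It is at most $1+2\epsilon$ once the optimum makes $4K/\epsilon^2$ errors per row on average. With neither spare labels nor completion, the zero-temperature solver can fail.

**Proposition 5.4.** *Let $M$ be the $n\times n$ matrix that is $+1$ on $S\times S$ and $-1$ elsewhere, where $|S|=n/10$. Let $K=L=K'=L'=2$ and $T=0$. Then $OPT=0$, but with probability at least $1-te^{-cn}$ the cost is $1/100$ after each of the first $t$ sweeps.*

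## 6. The Critical Starting Temperature

We now give the solver no spare labels, and ask when either of its two assignments becomes good.

**Theorem 6.1.** *Let $K=L=K'=L'\ge3$ and $\epsilon<0.3$. Consider $n\times n$ matrices and any gradual schedule that starts at $T$. Put $\tau=\min\{T^4/n^3,n\}$.*

*(a) For every $M$, with probability at least $e^{-C(1+\tau)}$, one of the two assignments is $\epsilon$-good after the first sweep.*

*(b) If $3\mid n$, there is a complete matrix with $OPT=0$ on which an $\epsilon$-good assignment is produced within $t$ sweeps with probability at most $Ce^{-c\tau}+te^{-cn}$.*

**Proof Sketch:** An initial correlation $g$ costs about $e^{-ng^2}$ in probability. The row step multiplies it by about $n/T$, and so does the column step. Reaching constant correlation thus requires $g\approx T^2/n^2$, which gives the exponent $T^4/n^3$. For (a), we choose the initial correlation through a regularized inverse of $M$, so that the two steps lead to a good column assignment. For (b), we show that a smaller correlation is erased by the first pattern update, and that empty or tiny groups cannot revive it. □

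Repeating the run in (a), and taking a union bound over runs in (b), gives:

**Corollary 6.2.** *In this setting, with restarts allowed, a bounded number of sweeps finds an $\epsilon$-good assignment on every input with probability $1/2$ if and only if $T=O(n^{3/4})$. A polynomial number suffices if and only if $T=O(n^{3/4}\log^{1/4}n)$.*

## 7. Conclusions

The annealing solver has the guarantees of an approximation scheme, and it owes them to the fluctuations of its random start. Starting well above $n^{3/4}$ can destroy these fluctuations before they are used. Our results concern binary data and the update order of Definition 3.1. The constants are large, so we do not claim to explain experiments on small matrices. We also do not know whether the exponent $L^2/2$ or the number of spare labels is optimal.

## Appendix

We write *w.o.p.* (with overwhelming probability) for "with probability at least $1-e^{-cn}$".

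### A. Proof of Theorem 4.1

By symmetry, assume that the sum $\sigma$ of all entries is at most $-bn^2$. Let $\eta=b/(8K'L')$. Call a sweep *flat* if all its row and column label probabilities are within $\eta$ of uniform.

Consider a flat sweep. By Hoeffding's inequality, w.o.p. the entries in each row group sum to within $2\eta n^2$ of $\sigma/K'$. Given $x$, w.o.p. each block sum is within $2\eta n^2$ of $1/L'$ times the sum of its row group. Hence w.o.p.

$$\sigma_{kl}\le-\frac{bn^2}{2K'L'}\quad\text{for all }k,l,\tag{1}$$

and the cost is trivial.

(a) Let $C_0=2/\eta$. Two scores of one row or column differ by at most $n$, so every sweep with $T\ge C_0n$ is flat. So is every sweep that begins with $A\equiv-1$. By (1), a flat sweep with $T\le2C_0n$ ends w.o.p. with $A\equiv-1$.

Suppose $T_1\ge C_0n$. In a gradual schedule, $T_{t+1}<C_0n$ implies $T_t<2C_0n$. Each flat sweep is therefore followed w.o.p. by another, and a union bound finishes the proof.

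(b) A uniform state satisfies (1) w.o.p. Changing one label changes each block sum by at most $n$. In a state satisfying (1), all choices for that label thus have the same cost, and the update is uniform. Couple the solver with the process that always redraws the visited label uniformly. The two agree until (1) fails. The second process is uniformly distributed at all times, so a union bound applies. □

### B. Proofs for Section 5

**Lemma B.1.** *Fix a pattern $A^\circ$ and a product distribution $\nu=\prod_j\nu_j$ on $[L']^n$. Put $\chi=L'\sum_{j,l}(\nu_j(l)-1/L')^2$. Suppose that an event concerning the result of a sweep has probability at least $1/2$ when the solver starts from $A^\circ$ and $y\sim\nu$. Then from the uniform start it has probability at least $2^{-K'L'-2}e^{-\chi}$.*

*Proof.* The initial $x$ is never used. Let $f(y)\in[0,1]$ be the probability of the event given $A^\circ$ and $y$, and let $U$ be uniform. By Cauchy–Schwarz,

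$$\tfrac14\le(\mathbb E_\nu f)^2\le\mathbb E_Uf^2\cdot\mathbb E_U(d\nu/dU)^2\le e^{\chi}\,\mathbb E_Uf.$$

The pattern $A^\circ$ has probability $2^{-K'L'}$. □

**Lemma B.2.** *Fix $s:[K]\to\mathbb R$ and $g>0$. Let $u(k)=g\,s(k)+a+\xi(k)$, where $a$ and $\xi$ may be random. If $\hat k$ is drawn from the scores $u$ at temperature $T$, then*

$$\mathbb E[\max s-s(\hat k)]\le\frac{T\ln K+2\,\mathbb E\max_k|\xi(k)|}{g}.$$

*Proof.* Given $u$, the mean of $u(\hat k)$ plus $T$ times the entropy of $\hat k$ equals $T\ln\sum_ke^{u(k)/T}\ge\max u$. Thus $\mathbb E[\max u-u(\hat k)]\le T\ln K$, which also holds at $T=0$. Now substitute the expression for $u$. □

Let $s_i(k)$ be the score of label $k$ for row $i$ under $(y^*,A^*)$. By optimality, the *regret* $r_i(k)=s_i(x_i^*)-s_i(k)$ is nonnegative. Moreover,

$$Mon(x)\le Mon_{A^*}(x,y^*)=OPT+\frac1{mn}\sum_ir_i(x_i).\tag{2}$$

In the next two proofs, $A^\circ$ has columns $l^+=A^*[\cdot,l]$ and $l^-=-A^*[\cdot,l]$ for each $l\in[L]$. Any further columns are all $+1$, and their labels are called *idle*.

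#### Proof of Theorem 5.1

Let $\alpha=6L\ln(2K)/(\epsilon\sqrt n)\le1$. For $l=y_j^*$, let $\nu_j(l^\pm)=(1\pm\alpha)/(2L)$. Every other label keeps probability $1/(2L)$. Then $\chi=n\alpha^2/L=36L\ln^2(2K)/\epsilon^2$.

Under $\nu$, the mean of $u_i(k)$ is $(\alpha/L)s_i(k)$ plus a term independent of $k$. The deviation $\xi(k)$ from the mean is a sum of $n$ independent centered variables, each with range of length at most $1$. Hence $\mathbb E\max_k|\xi(k)|\le\sqrt{n\ln(2K)/2}$. Lemma B.2 gives

$$\mathbb E\,r_i(x_i)\le\frac L\alpha\cdot3\sqrt n\ln(2K)=\frac{\epsilon n}2.$$

In the column step, each column makes in expectation at most $T\ln2L\le\epsilon m/2$ more errors than under its best label. That label is at least as good as $(y_j^*)^+$. So both costs are at most $OPT+W$, for a variable $W\ge0$ with $\mathbb EW\le\epsilon$. Markov's inequality and Lemma B.1 complete the proof. □

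#### Proof of Theorem 5.2

Condition on the initial pattern being $A^\circ$, which has constant probability. At $T=0$, column $j$ does at least as well as with the label $(y_j^*)^+$. It therefore suffices to bound the regrets in (2).

Let $C_1,C_2,\dots$ be the nonempty groups of $y^*$, which we call *classes*. Number them so that their sizes satisfy $n_1\le n_2\le\cdots$. Let $E_i$ be the set of columns in which the optimum errs in row $i$. Put $e_i=|E_i|$, and let $\bar e=n\cdot OPT$ be the average of the $e_i$.

Set $\gamma=\epsilon/(40KL^2)$, and let $h_0\ge1/\gamma$ be a large constant. Among the $L+1$ numbers $h_0,h_0^2,h_0^4,\dots,h_0^{2^L}$ there is an $h$ such that no class size lies in $(h,h^2]$. Call a class *small* if its size is at most $h$, and *large* otherwise.

**Step 1: weights.** For the first large class put $\alpha_l=1/(\gamma\sqrt{n_l})\le1$. For each later class put

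$$\alpha_l=\min\left\{\alpha_{l-1},\ \max\left\{\frac{\alpha_{l-1}n_{l-1}}{\gamma n_l},\ \frac1{\gamma\sqrt{n_l}}\right\}\right\}.$$

By induction,

$$\gamma^{-1}\sqrt{n_l}\le\alpha_ln_l\le\gamma^{-L}\sqrt{n_l}.\tag{3}$$

The weights $\alpha_l$ do not increase, and the products $\alpha_ln_l$ do not decrease. Whenever the weight drops, the product grows by a factor of at least $1/\gamma$. So for large classes $r\le l$, either $\alpha_r=\alpha_l$ or $\alpha_rn_r\le\gamma\alpha_ln_l$.

For a large class, let $a_l$ be an integer with the parity of $n_l$ and $|a_l-\alpha_ln_l|\le1$. For a small class, let $a_l=n_l$. We claim that

$$|a_r-\alpha_ln_r|\le2\gamma\alpha_ln_l\qquad\text{whenever $l$ is large and }r\le l.\tag{4}$$

For large $r$, this follows from the alternative above and $\gamma\alpha_ln_l\ge1$. For small $r$, the left side is at most $h\le\sqrt{n_l}\le\gamma\alpha_ln_l$.

**Step 2: a favorable start.** Let $\theta=\sqrt{\bar e}$ if $\bar e\ge Lh/\gamma$, and $\theta=0$ otherwise. Define $d_l\in\mathbb Z^L$ by letting $d_l(r)$ be the number of columns of $C_l$ initially labeled $r^+$, minus the number labeled $r^-$. Let $z_l$ have $a_l$ in coordinate $l$ and zeros elsewhere. Let $\mathcal E$ be the event that:

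- every small class $C_l$ is labeled entirely $l^+$;
- every large class satisfies $\|d_l-z_l\|_1\le\min\{\theta,\sqrt{n_l}\}$;
- every large class has at most $(2L/L'+\gamma)n_l$ non-idle columns.

The first condition has probability at least $(L')^{-Lh}$, which is bounded below by a constant.

For a large class of size $N$, the vector $d_l$ is the endpoint of an $N$-step simple random walk on $\mathbb Z^L$, which is lazy if $L'>2L$. We use the local limit theorem (Lawler & Limic, 2010, Section 2.1) in the following form. For fixed $\Lambda$ and all large $N$, every point of norm at most $\Lambda\sqrt N$ whose coordinate sum has the parity of $N$ has probability at least $c_1N^{-L/2}$.

By (3) we may take $\Lambda=\gamma^{-L}+2$. Counting lattice points shows that the class meets the second condition with probability at least

$$c_2\left(\frac{\max\{1,\min\{\theta,\sqrt N\}\}}{\sqrt N}\right)^L,$$

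where $c_2$ does not depend on $h_0$. The class fails the third condition with probability at most $e^{-2\gamma^2N}$. For large $h_0$, this is less than half the preceding bound.

The classes are independent, and both $N$ and $\theta^2$ are at most $n$. Also $\max\{1,\theta^2\}\ge\frac{\gamma}{Lh}\max\{1,\bar e\}$. Hence

$$\Pr(\mathcal E)\ge c\cdot\max\{OPT,1/n\}^{L^2/2}.$$

The event $\mathcal E$ depends only on the label counts in each class. From now on, condition on any counts that satisfy it. The labels are then arranged uniformly within each class, independently across classes.

**Step 3: comparing two labels.** Fix a row $i$, write $k^*=x_i^*$, and fix another label $k$. Let $\Delta$ be the set of classes on which rows $k$ and $k^*$ of $A^*$ differ. Put $g_l=n_l-2|E_i\cap C_l|$. Then $|g_l|\le n_l$ and $r_i(k)=\sum_{l\in\Delta}g_l$.

For a column label $v$, let $\phi(v)=(A^\circ[k^*,v]-A^\circ[k,v])/2$. This lies in $\{0,\pm1\}$ and vanishes on idle labels. Put

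$$\Phi_l=\sum_{j\in C_l}\phi(y_j)=\sum_rd_l(r)\phi(r^+).$$

The number $\Phi_l$ is fixed by the counts. It is within $\theta$ of $a_l\phi(l^+)=a_lA^*[k^*,l]\,\mathbf 1[l\in\Delta]$. We have

$$u_i(k^*)-u_i(k)=\sum_lA^*[k^*,l]\Big(\Phi_l-2\sum_{j\in E_i\cap C_l}\phi(y_j)\Big).\tag{5}$$

The inner sum is a sample without replacement. So the $l$-th term has mean $A^*[k^*,l]\,\Phi_lg_l/n_l$ and variance at most $4|E_i\cap C_l|$. Consequently

$$u_i(k^*)-u_i(k)=\sum_{l\in\Delta}\frac{a_l}{n_l}g_l+\xi_k,\qquad\mathbb E\xi_k^2\le4e_i+L^2\theta^2.$$

If the row chooses $k$, the left side is at most $0$, and so

$$\sum_{l\in\Delta}\frac{a_l}{n_l}g_l\le|\xi_k|.\tag{6}$$

**Step 4: choices for which $\Delta$ contains a large class.** Let $l=\max\Delta$ and $R=r_i(k)$. By (4) and (6), $\alpha_lR\le|\xi_k|+2L\gamma\alpha_ln_l$. By (3),

$$R\le\gamma|\xi_k|\sqrt{n_l}+2L\gamma n_l\le\tfrac\gamma2\xi_k^2+3L\gamma n_l.$$

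Since $n_l\le R+2e_i$ and $3L\gamma\le1/2$, we get $R\le\gamma\xi_k^2+12L\gamma e_i$. Bound $\xi_k^2$ by its sum over all labels, and use $\theta^2\le\bar e$. The expected total regret of these choices is then at most $\gamma(4K+KL^2+12L)\,m\bar e$.

**Step 5: choices for which $\Delta$ contains only small classes.** If $\theta>0$, then $r_i(k)\le Lh\le\gamma\bar e$.

If $\theta=0$, then (6) reads $r_i(k)\le|\xi_k|$. Every large class has $\Phi_l=0$, and the small classes contribute exactly $r_i(k)$ to (5). So $|\xi_k|$ is at most twice the number of non-idle columns of $E_i$ in large classes. This bound does not depend on $k$, and its mean is at most $(4L/L'+2\gamma)e_i$. We also have $\mathbb E\max_k|\xi_k|\le2\sqrt{Ke_i}$, and $\sum_i\sqrt{e_i}\le m\sqrt{\bar e}$.

In both cases, the expected total regret of these choices is at most $(\mu+2\gamma)\,m\bar e$.

**Conclusion.** By the choice of $\gamma$, Steps 4 and 5 give

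$$\mathbb E\sum_ir_i(x_i)\le(\mu+\epsilon/2)\,m\bar e.$$

If $\bar e=0$, the regret vanishes almost surely. Otherwise, since $\mu\le2$, Markov's inequality shows that it is at most $(\mu+\epsilon)m\bar e$ with probability at least $\epsilon/6$. Together with (2) and Step 2, this proves the theorem. □

#### Proof of Proposition 5.4

Call an assignment *dilute* if each of its nonempty groups has fewer than half its members in $S$. Every row of $M$ has negative sum over each nonempty group of a dilute column assignment, and symmetrically for columns. So if either assignment is dilute, the cost is $1/100$ and the pattern step puts $-1$ on all nonempty blocks. An assignment drawn uniformly from a common set of labels is dilute w.o.p.

Call a state *trapped* if $y$ is dilute and $A$ is $-1$ on all nonempty blocks. From such a state, all rows choose uniformly among the labels whose pattern is $-1$ on every nonempty column group. W.o.p. the new $x$ is dilute, and the columns then behave in the same way. The next state is thus trapped w.o.p.

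It remains to examine the first sweep. The initial $y$ is dilute w.o.p.

Suppose $A\ne\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Then its two rows are comparable entrywise, and so are its two columns. All rows therefore choose from a common set of labels, and w.o.p. so do all columns. The state becomes trapped w.o.p.

For the two remaining patterns, the scores of a column are its sums over the two row groups. If one group has at least $4n/5$ rows, its sum is at most $-3n/5$, while the other sum is at least $-n/5$. All columns then take the same label, and the state becomes trapped.

Otherwise both row groups have more than $n/5$ rows, so $x$ is dilute. If the new $y$ has an empty group, the state becomes trapped. If not, $A$ becomes $-1$ everywhere, and the next state is trapped w.o.p. □

### C. Proof of Theorem 6.1(a)

Let $A^\circ$ be $+1$ on the diagonal and $-1$ elsewhere, so that $u_i(k)=\sum_{j:y_j=k}M_{ij}$. We use distributions of the form

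$$\nu_j(k)=\frac1K+g\,w_k(j),\qquad\sum_kw_k=0,\qquad\|w_k\|_\infty=O(1).$$

For these, $\chi=O(ng^2)$. Let $D$ be a large constant, fixed in Case 2.

**Case 1: $T\le D\sqrt n$.** Let $w_k(j)$ be $\mathbf 1[A^*[k,y_j^*]=1]$ minus its average over $k$. The mean of $u_i(k)$ is $g\,s_i(k)$ plus a term independent of $k$. By Lemma B.2, some $g=O(1/\sqrt n)$ gives $\mathbb E\,r_i(x_i)\le\epsilon n/2$. By (2), $x$ is then $\epsilon$-good with probability at least $1/2$. Apply Lemma B.1 with $\chi=O(1)$.

**Case 2: $D\sqrt n\le T\le n/D$.** Let $b_l(i)$ be $\mathbf 1[A^*[x_i^*,l]=1]$ minus its average over $l$. Up to a term independent of $l$, the score of label $l$ for column $j$ under $(x^*,A^*)$ is $(M^\top b_l)(j)$. Put $N=M/n$, $\rho=\epsilon/(4K)$ and

$$w_l=N^\top(NN^\top+\rho^2I)^{-1}b_l.$$

These vectors sum to zero. The columns of $N$ have norm at most $1/\sqrt n$, and $\|b_l\|_2\le\sqrt n$. Hence $\|w_l\|_\infty\le\rho^{-2}$, and so $\|Nw_l\|_\infty\le\rho^{-2}$.

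Every singular value $\lambda$ of $N$ satisfies $\rho^2\lambda/(\lambda^2+\rho^2)\le\rho/2$. This gives $\|N^\top(Nw_l-b_l)\|_2\le\rho\sqrt n/2$, and therefore

$$\|M^\top(Nw_l-b_l)\|_1\le\rho n^2/2.\tag{7}$$

Write $\eta=gn/T$. Up to a term independent of $l$, the exponent $u_i(l)/T$ equals $\eta(Nw_l)(i)$ plus a deviation of mean absolute value at most $\sqrt n/T$. The map from exponents to label probabilities has bounded first and second derivatives. Expanding it at zero, and using $\sum_lNw_l=0$, we get

$$\Pr(x_i=l\mid y)=\frac1K+\frac\eta K(Nw_l)(i)+\zeta_i(l),\qquad\mathbb E|\zeta_i(l)|\le C_1\Big(\eta^2+\frac{\sqrt n}T\Big).$$

Here $C_1$ depends only on $K$ and $\epsilon$.

Given $y$, the rows choose independently. In the column step, the score $\sum_{i:x_i=l}M_{ij}$ therefore equals $(\eta/K)(M^\top b_l)(j)+\xi_j(l)$, up to a term independent of $l$. By (7),

$$\frac1n\sum_j\mathbb E|\xi_j(l)|\le\frac{\eta\rho n}{2K}+C_1n\Big(\eta^2+\frac{\sqrt n}T\Big)+\sqrt n.$$

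Apply Lemma B.2 to each column, bounding the maximum over labels by the sum. Since $\sqrt n\le T$, the new column assignment $y'$ satisfies

$$\mathbb E\,Mon_{A^*}(x^*,y')-OPT\le K\rho+O\Big(\eta+\frac T{\eta n}+\frac{\sqrt n}{\eta T}\Big).$$

Take $\eta=C_2\max\{T/n,\sqrt n/T\}$, which is at most $C_2/D$. Choose first $C_2$ and then $D$ large, so that the right side is at most $\epsilon/2$. Then

$$g=C_2\max\{T^2/n^2,\ 1/\sqrt n\}\le C_2/D^2,$$

so for large $D$ the $\nu_j$ are probability distributions. By Markov's inequality, $y'$ is $\epsilon$-good with probability at least $1/2$. Apply Lemma B.1 with $\chi=O(1+T^4/n^3)$.

**Case 3: $T\ge n/D$.** Every label has probability at least $e^{-D}/K$. Hence $x=x^*$ with probability $e^{-O(n)}$, while $\tau\ge n/D^4$. □

### D. Proof of Theorem 6.1(b)

Split $[n]$ into equal parts $V_1,V_2,V_3$. Let $M_{ij}=1$ if $i$ and $j$ lie in the same part, and $M_{ij}=-1$ otherwise. Then $OPT=0$.

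Put $\delta=1/100$. We use three terms.

- A group is *mixed* if each part supplies at most $2/5$ of it.
- A group is *heavy* if it is mixed and has at least $n/(2K)$ members.
- An assignment is *$T$-calm* if at most $\delta T$ elements lie outside its heavy groups.

Every row sums to at most $-|G|/5$ over a mixed column group $G$. Any completion therefore makes at least as many errors in $G$ as there are $+1$ entries in it, namely $|G|n/3$. The same holds for row groups. So an assignment with at most $\delta n$ elements outside mixed groups has completion cost above $0.3$. We show that, with the stated probability, all assignments produced are of this kind.

The following lemma applies equally to row and column steps.

**Lemma D.1.** *Let $\beta$ be a large constant, $0<T\le n/\beta$ and $\omega\le2\delta$. Let $F$ be a nonempty set of labels. Suppose that, after a constant is subtracted from the scores of each row, the labels in $F$ score in $[-\omega T,\omega T]$ and all others score at most $\omega T-n/(10K)$. Put $p=2Ke^{-n/(10KT)}$. Then:*

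*(i) every row takes label $k$ with probability within $3\omega+p$ of $\mathbf 1[k\in F]/|F|$;*

*(ii) w.o.p. the new assignment is $T$-calm, and its heavy groups are exactly those with labels in $F$.*

*Proof.* The labels outside $F$ have total probability at most $p$, which is at most $0.01$ for large $\beta$. A label in $F$ has probability between $(1-p)e^{-2\omega}/|F|$ and $e^{2\omega}/|F|$. This gives (i).

By Hoeffding's inequality, w.o.p. each label in $F$ receives $(1\pm0.08)\,n/(3|F|)$ rows from each part. Its group is then heavy.

Let $s=\lfloor\delta T\rfloor+1$. For large $\beta$ we have $enp/(\delta T)\le e^{-n/(20KT)}$. So at least $s$ rows take labels outside $F$ with probability at most

$$(enp/s)^s\le e^{-sn/(20KT)}\le e^{-\delta n/(20K)}.$$

Finally, $\delta T<n/(2K)$, so no group outside $F$ is heavy. □

**Case 1: $T_1\le n/\beta$.** We may assume $T_1>0$, since otherwise the claimed bound is trivial.

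*The first sweep.* Write $T=T_1$. Call an assignment *$\theta$-even* if, for some nonempty label set $H$, each group $l$ meets each part in $\mathbf 1[l\in H]\,n/(3|H|)\pm\theta$ elements.

Suppose $y$ is $\theta$-even. Whatever the pattern, $u_i(k)$ is within $3K\theta$ of

$$-\frac n{3|H|}\,\big|\{l\in H:A[k,l]=1\}\big|.$$

Let $F$ be the set of labels that maximize this expression. Lemma D.1 then applies with $\omega=3K\theta/T$, provided that this is at most $2\delta$.

Put $\theta_1=\delta T/(3K)$ and $\theta_0=\theta_1T/(9Kn)$. By Hoeffding's inequality, the initial $y$ is $\theta_0$-even except with probability $Ce^{-cT^4/n^3}$. Lemma D.1 then applies to the row step.

By (i), the expected number of rows of one part that take label $k$ differs from $\mathbf 1[k\in F]\,n/(3|F|)$ by at most

$$\frac{3K\theta_0n}T+\frac{np}3\le\frac{2\theta_1}3,$$

for large $\beta$. So $x$ is $\theta_1$-even except with probability $Ce^{-cT^2/n}\le Ce^{-cT^4/n^3}$. Lemma D.1 now applies to the column step, with $\omega=\delta$. By (ii), both assignments are $T$-calm w.o.p.

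A block formed by two heavy groups has sum at most $-n^2/(20K^2)$. Since $T\le n$, w.o.p. it receives the value $-1$. Thus, except with probability $Ce^{-c\tau}$, the following holds for $t=1$:

> $(I_t)$ After sweep $t$, both assignments are $T_t$-calm, and $A$ is $-1$ on every block formed by two heavy groups.

*Later sweeps.* Assume $(I_t)$ and write $T=T_{t+1}$. The schedule is gradual, so $y$ is $2T$-calm and $T\le n/\beta$.

Let $F$ be the set of row labels whose pattern is $-1$ on all heavy column groups. It is nonempty by $(I_t)$. Labels in $F$ score in $[-2\delta T,2\delta T]$. Every other label scores at most $2\delta T-n/(10K)$. By Lemma D.1, w.o.p. the new $x$ is $T$-calm, and its heavy groups have the labels in $F$.

The label of any old heavy column group has pattern $-1$ on all of $F$. The same argument therefore applies to the column step. The pattern step is as before, so $(I_{t+1})$ holds w.o.p. A union bound finishes this case.

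**Case 2: $T_1\ge C_0n$,** where $C_0$ is the constant of Appendix A for $b=1/3$. There we showed that the first $t$ sweeps are flat with probability at least $1-te^{-cn}$. In a flat sweep all label probabilities are $(1\pm\frac1{24})/K$, so w.o.p. all groups are mixed.

**Case 3: $n/\beta\le T_1\le C_0n$.** Call an assignment *$\lambda$-level* if, in each group, the counts from the three parts differ by at most $\lambda n$. For any constant $\lambda>0$, the initial $y$ is $\lambda$-level w.o.p.

The scores of one label for two different rows then differ by at most $2K\lambda n$. Their label probabilities thus differ by at most $2K\beta\lambda$. Hence w.o.p. the new $x$ is $(K\beta+1)\lambda$-level, and likewise the new $y$ is $(K\beta+1)^2\lambda$-level.

Every label has probability at least $e^{-\beta}/K$, so w.o.p. every group has at least $e^{-\beta}n/(2K)$ members. For small enough $\lambda$, all groups are therefore mixed and all block sums are $-\Omega(n^2)$. W.o.p. the first sweep ends with $A\equiv-1$. The next sweep is then flat, and the argument of Case 2 applies from there on. □
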